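# Minimax Rates for Sparse PCA with Unknown Background Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what an unknown background covariance costs in high-dimensional sparse principal components analysis. For Euclidean loss and $\ell_q$ balls with $q\le1$, it is known to cost nothing in rate. We show that this case is exceptional. For every sparsity profile and every $\ell_r$ loss with $r\ge2$, the minimax risk is, up to constants, the risk of the Gaussian sequence model plus an explicit second term. For $1<q<2$, the required sample size grows like $\mathrm{gap}^{-2/(2-q)}$ instead of $\mathrm{gap}^{-2}$, and the entrywise rate changes its exponent even when the eigengap is fixed. One estimator attains all of these rates without knowing the profile. We also prove that penalized variance maximization cannot attain them, whichever sparsity penalty is used.

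## 1 Introduction

When the number of variables $p$ is large relative to the sample size $n$, principal components analysis (PCA) can be inconsistent [13]. The usual remedy is to assume that the leading eigenvector is sparse. Much of the resulting theory also assumes a spiked covariance matrix, which is isotropic apart from its leading eigenvectors.

Vu and Lei [20] removed the second assumption. Over $\ell_q$ balls with $q\le1$, they found the same rates as in the Gaussian sequence model. This suggests that the rest of the covariance matrix is a harmless nuisance and that the spiked model is least favorable. In this paper we show that both statements are false in general, and we compute the cost of the nuisance up to constants.

### 1.1 Eigenvector Estimation

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean zero. (An unknown mean can be removed by differencing pairs of observations.) Write their covariance matrix as
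$$\Sigma=\lambda_1\theta\theta^T+\lambda_2\Sigma_0, \tag{1}$$
where $\lambda_1>\lambda_2>0$, $\|\theta\|_2=1$, $\Sigma_0\succeq0$, $\Sigma_0\theta=0$, and $\Sigma_0$ has spectral norm 1. We call $\Sigma_0$ the *background* and the entries $\theta_j$ the *loadings*. The spiked model is the case $\Sigma_0=I-\theta\theta^T$.

One row of the eigenvector equation shows why the background can matter:
$$(\lambda_1-\Sigma_{22})\,\theta_2=\Sigma_{21}\theta_1+\sum_{j\ge3}\Sigma_{2j}\theta_j .$$
Each $\Sigma_{2j}$ and each $\theta_j$ in the sum may be too small to detect while the sum is large. Undetectable loadings can therefore displace a large one.

### 1.2 Sparsity Constraints

Let $\mathbb B_q(R_q)$ be the set of unit vectors with $\sum_j|\theta_j|^q\le R_q$. For $q=0$ the sum counts the nonzero entries.

We also use a finer description of sparsity. An *envelope* is a sequence $1=a_1=a_2=a_3\ge a_4\ge\dots\ge a_p\ge0$. It defines the class
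$$\Theta(a)=\{\theta:\ \|\theta\|_2=1,\ |\theta|_{(j)}\le a_j\text{ for all }j\},$$
where $|\theta|_{(1)}\ge|\theta|_{(2)}\ge\cdots$ are the ordered magnitudes. Any pattern of decay is allowed. Bounds for $\ell_q$ balls and other symmetric classes follow by optimizing over $a$.

### 1.3 Minimax Framework and High-Dimensional Scaling

**Parameter space.** For a set $\Theta$ of unit vectors, $\mathcal M(\Theta)$ consists of the distributions that satisfy (1) with $\theta\in\Theta$ and the sub-Gaussian Assumption 2 below. The eigenvalues $\lambda_1,\lambda_2$ are fixed and the background is arbitrary.

**Loss function.** For $r\in[2,\infty]$ we use
$$d_r(\hat\theta,\theta)=\min\{\|\hat\theta-\theta\|_r,\ \|\hat\theta+\theta\|_r\}.$$
For unit vectors, $d_2$ is equivalent to the loss $\|\hat\theta\hat\theta^T-\theta\theta^T\|_F$ of [20]. The loss $d_\infty$ measures the accuracy of individual loadings.

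**Scaling.** Our bounds are non-asymptotic. They are stated in terms of the inverse relative eigengap and the noise level of a loading,
$$\kappa=\frac{\lambda_1}{\lambda_1-\lambda_2},\qquad \tau=\kappa\sqrt{\frac{\log p}{n}} .$$

### 1.4 Penalized and Debiased Eigenvector Estimation

Let $S=n^{-1}\sum_iX_iX_i^T$. The standard estimators have the form
$$\hat\theta\in\arg\max_{\|b\|_2=1}\ \{b^TSb-\mathrm{pen}(b)\}. \tag{2}$$
Infinite values of the penalty express constraints, so (2) includes the estimators of [14] and [20].

We use an $\ell_1$-penalized version of (2) only as a first step. We then remove its bias in every sparse direction, combine the corrected values into one vector, and threshold. The correction requires an approximate inverse of $\lambda_1I-\Sigma$, a matrix that has no structure and cannot be estimated. We obtain a sufficient substitute from a one-pass exponential weights scheme.

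### 1.5 Related Work

In the spiked model, minimax rates for all $q<2$ are due to Birnbaum et al. [2] and Cai, Ma and Wu [7]. Cai, Li and Ma [6] treat general constraints in that model. For arbitrary backgrounds, Vu and Lei [21] prove lower bounds for $q<2$ and matching upper bounds only for $q\le1$. Our results show that for $q>1$ their lower bound is not attainable in general. Kumar et al. [16] show that several algorithms designed for the spiked model fail under (1). The separation proved here applies to all estimators.

Existing results on individual loadings under (1) need further assumptions, such as recoverability of the support [1, 17] or sparsity of an inverse Hessian [11]. We need neither.

For hard sparsity and bounded $\kappa$, our second term is $R_0\log p/n$. This term is known for single parameters in graphical models [18] and in regression with unknown design [5]; see also [4, 22]. Our lower bound follows those papers in hiding many weak correlations in a $\chi^2$ mixture. To our knowledge, its form for general profiles, its dependence on the eigengap, and its effect on the Euclidean risk are new.

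The upper bound draws on debiasing [12, 23], predictable debiasing weights [9], potential-based approachability [3, 8], and the recovery of a vector from estimates of linear forms [15].

Section 2 states the results and Section 3 proves them. Technical lemmas are proved in the Appendix.

## 2 Main Results

Define a norm that interpolates between $\ell_1$ and $\ell_2$:
$$N(x)=\min_{x=u+v}\{\tau\|u\|_1+\sqrt\kappa\|v\|_2\}=\max\{\langle f,x\rangle:\ \|f\|_\infty\le\tau,\ \|f\|_2\le\sqrt\kappa\}. \tag{3}$$
The two expressions agree by duality. We call $f$ *feasible* if it satisfies the constraints in (3). Let $[x]_\tau$ be the vector with entries $\min(|x_j|,\tau)$, and put
$$B(x)=N([x]_\tau).$$
The quantity $\|[\theta]_\tau\|_r$ is the familiar risk of thresholding in the sequence model [10]. We will show that $B(\theta)$ is the cost of the background. The constants $c,C$ may change from line to line.

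**Assumption 1.** For some $\alpha\in(0,1/2)$,
$$\lambda_2\ge\alpha\lambda_1,\qquad \min\{\|a\|_0,\ n/\kappa\}\le p^{1/2-\alpha},$$
and $p$ exceeds a constant depending only on $\alpha$.

The first condition allows the eigengap to be arbitrarily small. The second ensures that there are enough variables to hide weak loadings.

**Theorem 1 (Lower Bound).** *Let $a$ be an envelope and let Assumption 1 hold. There is $c>0$, depending only on $\alpha$, such that for every estimator $\hat\theta$ and every $r\in[2,\infty]$,*
$$\sup_{\mathcal M(\Theta(a))}\mathbb E\,d_r(\hat\theta,\theta)\ \ge\ c\min\{1,\ \|[a]_\tau\|_r+B(a)\}.$$
*Every estimator of the single entry $\theta_1\theta_2$ of $\theta\theta^T$ has maximal expected absolute error at least $c\min\{1,\kappa/\sqrt n+B(a)\}$.*

The proof uses only Gaussian distributions. For the upper bound we make the same tail assumption as [20].

**Assumption 2.** $X_i=\Sigma^{1/2}Z_i$, where $\mathbb EZ_i=0$, $\mathbb EZ_iZ_i^T=I$, and $\|\langle Z_i,x\rangle\|_{\psi_2}\le K$ for all unit $x$. We take $K^2\ge8/3$, so that Gaussian distributions are included.

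**Theorem 2 (Upper Bound).** *There is an estimator $\hat\theta$, tuned only by $(\lambda_1,\lambda_2,K)$, and a constant $C$ depending only on $K$, with the following property. Under (1) and Assumption 2, with probability at least $1-C/p$, one of the two signs of $\theta$ satisfies*
$$|\hat\theta_j-\theta_j|\le C\min(|\theta_j|,\tau)+v_j\quad\text{for all }j,\qquad\text{where }\|v\|_2\le C\,B(\theta). \tag{4}$$
*If $n\le p$, then for all $r\in[2,\infty]$,*
$$\mathbb E\,d_r(\hat\theta,\theta)\le C\min\{1,\ \|[\theta]_\tau\|_r+B(\theta)\},$$
*and $\theta_1\theta_2$ can be estimated with expected absolute error at most $C\min\{1,\kappa/\sqrt n+B(\theta)\}$.*

These bounds are increasing in the ordered magnitudes of $\theta$. Hence, under Assumption 1 and for $n\le p$, the two theorems match for every envelope and every $r$.

They also say exactly when consistent estimation is possible. If $B(x)<1$, then $[x]_\tau$ is feasible, so $\|[x]_\tau\|_2^2\le B(x)$. Consistency over $\Theta(a)$ is therefore possible if and only if $B(a)\to0$.

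For a unit vector with $B(\theta)<1$, the same inequality gives $B(\theta)\le N(\theta)\le B(\theta)+\sqrt{B(\theta)}$. Thus $B(\theta)\to0$ means that $\theta$ lies within Euclidean distance $o(\kappa^{-1/2})$ of a vector with $\ell_1$ norm $o(1/\tau)$. The $\ell_1$ norm appears here as a statistical necessity.

**Corollary 1 ($\ell_q$ Balls).** *Let $q\in[0,2)$, $R_q\ge4$ and $n\le p$. Let Assumption 1 hold with $n/\kappa\le p^{1/2-\alpha}$; for $q=0$, the condition $R_0\le p^{1/2-\alpha}$ may be used instead. Put*
$$\delta=R_q\,\tau^{2-q}\,\kappa^{\max(q-1,0)}.$$
*Up to constants depending on $(\alpha,K)$, the minimax risks over $\mathcal M(\mathbb B_q(R_q))$ are*
$$\min\{1,\ R_q^{1/2}\tau^{1-q/2}+\delta^{1/\max(q,1)}\}\ \text{ for }d_2,\qquad \min\{1,\ \tau+\delta^{1/\max(q,1)}\}\ \text{ for }d_\infty .$$

In the spiked model only the first terms are present. For $d_2$ this is shown in [2, 7]. For $d_\infty$, take any unit vector $b$ with $|b^T\theta|\ge1/2$ and compute $S$ from a fresh sample. Then $(S-\lambda_2I)b/(\lambda_1-\lambda_2)$ estimates $(b^T\theta)\theta$ to within $O(\tau)$ in each entry, and its inner product with $b$ estimates $(b^T\theta)^2$ to the same accuracy.

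For $d_2$ and $q\le1$, the second term is dominated by the first, which explains the finding of [20]. In the remaining cases the background changes the answer.

- For $1<q<2$, consistency requires $n\gg(R_q\kappa)^{2/(2-q)}\log p$. The spiked model requires only $n\gg R_q^{2/(2-q)}\kappa^2\log p$.
- For $1<q<2$ and fixed $\kappa$ and $R_q$, the entrywise rate is $(\log p/n)^{1/q-1/2}$ instead of $(\log p/n)^{1/2}$.
- For $q=0$, the entrywise rate is $\tau+R_0\tau^2$. It agrees with the spiked rate only when $n\gtrsim\kappa^2R_0^2\log p$.

Our last result shows that a new estimator is needed. Call a nonrandom penalty *sparse* if it is infinite whenever $\|b\|_1>c_*\sqrt{n/\log p}$, where $c_*$ is a small absolute constant. This covers every rule restricted to at most $c_*^2n/\log p$ variables. No convexity or symmetry is required, and the penalty may depend on all parameters of the class.

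**Theorem 3 (Limits of Penalized PCA).** *In the setting of Corollary 1, let $q\in[1,2)$ and $C_0\tau\le\delta\le1$, where $C_0$ depends only on $\alpha$. Every estimator (2) with a sparse penalty satisfies*
$$\sup_{\mathcal M(\mathbb B_q(R_q))}\mathbb E\,d_2(\hat\theta,\theta)\ \ge\ \sup_{\mathcal M(\mathbb B_q(R_q))}\mathbb E\,d_\infty(\hat\theta,\theta)\ \ge\ c\sqrt\delta .$$
*The $\ell_1$-penalized estimator (6) below satisfies $\mathbb E\,d_2\le C\sqrt\delta$ on this class.*

So $\ell_1$ is the best sparse penalty, up to constants. Yet for $1<q<2$ it misses the Euclidean minimax rate whenever $\kappa\to\infty$ and $\delta\to0$. For $q=1$, every sparse penalty has worst-case entrywise error of order at least $\sqrt{R_1\tau}$, while the minimax rate is $R_1\tau$.

## 3 Proofs of Main Results

We rescale the data so that $\lambda_1-\lambda_2=1$ and $\lambda_1=\kappa$. The matrix $H=\lambda_1I-\Sigma$ then satisfies
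$$H\theta=0,\qquad I-\theta\theta^T\preceq H\preceq\kappa I .$$

### 3.1 Proof of the Lower Bound (Theorem 1)

We construct two families of distributions in which $\theta_1\theta_2$ has opposite signs, and show that they cannot be told apart. The construction is used again for Theorem 3.

**The covariance matrix.** Take $k\le p/2$, a number $\epsilon>0$, and vectors $t,f\in[0,\infty)^k$ and $\gamma\in[1,\kappa]^k$ with $\sum_jf_j^2/\gamma_j\le\alpha^2/4$. Put $\beta_0=1+\alpha/2$, $\beta_j=1+\alpha\gamma_j/2$ and $v=(\epsilon,t)$. Define
$$A=\begin{pmatrix}\beta_0&-f^T\\-f&\mathrm{diag}(\beta_1,\dots,\beta_k)\end{pmatrix},\qquad 
\Sigma^\circ=\kappa I-\begin{pmatrix}v^TAv&-(Av)^T\\-Av&A\end{pmatrix}.$$

A Schur complement shows that $A\succeq I$. The matrix subtracted from $\kappa I$ is positive semidefinite and annihilates $(1,v)$. By interlacing, its other eigenvalues are at least 1. So $\Sigma^\circ$ has leading eigenvalue $\kappa$, with eigenvector proportional to $(1,\epsilon,t)$, and its other eigenvalues are at most $\kappa-1$.

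We call the last $k$ variables *hidden*. They are mutually uncorrelated. Hidden variable $j$ has variance $\kappa-\beta_j$, covariance $g_j=\beta_jt_j-\epsilon f_j$ with variable 1, and covariance $f_j$ with variable 2. Also
$$\Sigma^\circ_{12}=\beta_0\epsilon-\langle f,t\rangle .$$

In both applications we will have, for a small constant $c$ of our choice,
$$\|v\|_2^2\le v^TAv\le Cc^2,\qquad |\Sigma_{12}^\circ|+\|g\|_2+\|f\|_2\le Cc\sqrt\kappa . \tag{5}$$
Since $\kappa-1\ge\alpha\kappa$, the diagonal entries of $\Sigma^\circ$ are then at least $\alpha\kappa/2$, and $\Sigma^\circ\succeq(\alpha\kappa/4)I$.

**The prior.** Take weights $\pi_j\in(0,1]$ with sum $U$. Choose disjoint blocks $I_j\subset\{3,\dots,p-1\}$ of sizes $L_j=\lceil\pi_jp/(4U)\rceil$. Independently for each $j$, place hidden variable $j$ at a uniform position in $I_j$ and multiply it by a uniform sign.

All remaining coordinates are independent Gaussian noise. They have variance $\kappa-\beta_j$ inside $I_j$, and variance $\kappa-1$ outside the blocks. Every resulting covariance matrix satisfies (1) with the prescribed $\lambda_1,\lambda_2$.

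Let $\mathbb P_+$ be the law of $n$ Gaussian observations, averaged over positions and signs. Let $\mathbb P_-$ be its image when variable 2 is negated. The law of the variables $3,\dots,p$ is the same in all cases.

**Lemma 1 (Hiding).** *Let $Y$ consist of one or two fixed linear combinations of variables 1 and 2, with covariance matrix at least $(\alpha\kappa/4)I$. Let $\Gamma_j$ be the covariance of $Y$ with hidden variable $j$. Suppose that*
$$\|\Gamma_j\|_2^2\le c_0\tau^2\pi_j,\qquad U\le\min\{p^{1/2-\alpha},\ 2\kappa/\tau^2\},$$
*where $c_0=c_0(\alpha)$ is small. Let $\bar{\mathbb P}$ be the mixture law of $n$ observations of $Y$ and the variables $3,\dots,p$. Let $\mathbb Q$ be the product of the two marginal laws. Then $\chi^2(\bar{\mathbb P}\|\mathbb Q)\le0.1$.*

Let $b$ consist of the nonzero numbers $\min(a_j,\tau)$ for $3\le j\le p/2$. The vector $[a]_\tau$ splits into five pieces, each dominated by $b$ after rearrangement. It therefore suffices to prove the theorem with $b$ in place of $[a]_\tau$.

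**The term $N(b)$.** By shrinking $b$ we may assume that $N(b)\le1$. Let $f^*\ge0$ be feasible with $\langle f^*,b\rangle=N(b)$. Put
$$\gamma_j=\min(\kappa,\tau/b_j),\qquad z_j=\gamma_jb_j=\min(\kappa b_j,\tau).$$

The vector $z$ is feasible. Otherwise $\|z\|_2>\sqrt\kappa$, and testing (3) with $\sqrt\kappa z/\|z\|_2$ gives $N(b)\ge\|z\|_2/\sqrt\kappa>1$. Hence $\langle z,b\rangle\le1$. Moreover,
$$\sum_j\frac{(f_j^*)^2}{\gamma_j}\le\frac{\|f^*\|_2^2}{\kappa}+\langle f^*,b\rangle\le2 .$$

Use the construction with
$$t=cb,\qquad f=cf^*,\qquad \epsilon=\frac{\langle f,t\rangle}{\beta_0}=\frac{c^2N(b)}{\beta_0},\qquad \pi_j=\frac{\max(z_j,f_j^*)^2}{\tau^2}.$$
Since $\beta_j\le2\gamma_j$, we have $g_j^2+f_j^2\le10c^2\tau^2\pi_j$ and $v^TAv\le2\epsilon^2+2c^2\langle z,b\rangle$. Also $U\le\|a\|_0$ and $U\le2\kappa/\tau^2\le n/\kappa$. Thus (5) holds, and for small $c$ Lemma 1 applies with $Y$ equal to the first two variables.

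Our choice of $\epsilon$ makes $\Sigma^\circ_{12}=0$. The product law $\mathbb Q$ is therefore the same for $\mathbb P_+$ and $\mathbb P_-$, and so
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{0.1}<1/3 .$$
Under one of the two laws, any guess of the sign of $\theta_1\theta_2$ is wrong with probability at least $1/3$.

If $\hat\theta_1\hat\theta_2$ does not have the correct sign, then $d_r(\hat\theta,\theta)\ge\epsilon/2$. A wrong sign also costs at least $\epsilon/2$ in estimating $\theta_1\theta_2$. This proves both bounds involving $B(a)$.

**The term $\|b\|_r$.** If $\|b\|_2>1$, then $b/\|b\|_2$ is feasible and $N(b)>1$, so there is nothing more to prove. Otherwise let $t=cb$ and $\pi_j=b_j^2/\tau^2$, so that $U\le\sqrt p$.

Use the spiked model with $\theta_1=(1-\|t\|_2^2)^{1/2}$ and with $\pm t_j$ at a random position of $I_j$. For two spiked Gaussian models,
$$\mathrm{KL}\le \frac{n\|\theta-\theta'\|_2^2}{\kappa(\kappa-1)}$$
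(see [20]). Changing the position or sign in block $j$ therefore costs at most $(4c^2/\alpha)\pi_j\log p$.

Reveal all other blocks. If $\pi_j\log p\le1$, apply Pinsker's inequality to the sign. Otherwise $L_j\ge\sqrt p/(4\log p)$, and we apply Fano's inequality to the position. In either case, for small $c$, any decoder of block $j$ errs with probability at least $1/4$.

Take $\hat\theta_1\ge0$ and decode each block to its nearest candidate in $\ell_\infty$. If $E_j$ indicates an error in block $j$, then $d_r(\hat\theta,\theta)\ge\frac12\|(t_jE_j)_j\|_r$. Jensen's inequality gives $\mathbb E\,d_r\ge\|t\|_r/8$.

Finally, the term $\kappa/\sqrt n$ follows from Pinsker's inequality for the two spiked models with $\theta=(\sqrt{1-x^2},\pm x,0,\dots,0)$ and $x=c\min(1,\kappa/\sqrt n)$. ∎

### 3.2 Proof of the Upper Bound (Theorem 2)

Split the sample in two, and write $n$ for the size of each half. This changes $\tau$ and $B=B(\theta)$ by constant factors only. The constants $C_1,C_2$ below are large and $c_1$ is small, all depending only on $K$.

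For $1\le j\le p$, let $\mathcal N_j$ be a symmetric set of $j$-sparse unit vectors that contains a $1/2$-net of the unit sphere on each set of $j$ coordinates. We can take $|\mathcal N_j|\le p^{5j}$.

**Step 1: a pilot.** From the first half compute
$$\check\theta\in\arg\max\{b^TSb-C_1\tau\|b\|_1:\ \|b\|_2=1,\ \|b\|_1\le1/(C_1\tau)\}. \tag{6}$$
If the constraint set is empty, output $\hat\theta=0$. Put $\check\lambda=\check\theta^TS\check\theta$ and $P=I-\check\theta\check\theta^T$.

**Step 2: linear forms.** Let $X_1,\dots,X_n$ now denote the second half. Fix $j$ and $w\in\mathcal N_j$, and put $\rho=\tau\sqrt j$ and $\eta=\rho/\kappa^2$.

If $\rho>c_1$, set $\hat\ell_{j,w}=0$. Otherwise start from $G_0=0$ and compute, for $i=1,\dots,n$,
$$u_i=\frac{\sum_{u\in\mathcal N_j}u\,e^{\eta u^TG_{i-1}}}{\sum_{u\in\mathcal N_j}e^{\eta u^TG_{i-1}}},\qquad m_i=\frac{2Pu_i}{\max(\|Pu_i\|_2,\rho)},$$
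$$G_i=G_{i-1}+P\,(w-\check\lambda m_i+X_iX_i^Tm_i).$$
Then set
$$\hat\ell_{j,w}=w^T\check\theta+\frac1n\sum_{i=1}^n(m_i^TX_i)(X_i^T\check\theta).$$

**Step 3: combination.** Let $y$ minimize, over the Euclidean unit ball,
$$F(b)=\max_j\max_{w\in\mathcal N_j}\big\{|\hat\ell_{j,w}-w^Tb|-C_2\tau\sqrt j\big\}.$$
Obtain $\hat\theta$ by soft thresholding $y$ at level $8C_2\tau$.

We start the analysis with the pilot. Choose the sign of $\theta$ so that $\check\theta^T\theta\ge0$, and let $h=\check\theta-\theta$.

**Lemma 2 (Pilot).** *For a fixed set $T$ of coordinates, let*
$$\mathcal E=\tau\sum_{j\in T}\min(|\theta_j|,\tau)+\kappa\|\theta_{T^c}\|_2^2 .$$
*If $\mathcal E\le c$, then with probability at least $1-C/p$,*
$$\|h\|_2^2+\check\theta^TH\check\theta\le C\mathcal E,\qquad N(h)\le C\mathcal E+2\sqrt\kappa\|\theta_{T^c}\|_2,\qquad |\check\lambda-\lambda_1|\le C(\mathcal E+\tau).$$

Since $\|\hat\theta\|_2\le1$, we may assume that $B$ is smaller than any given constant. We have $B\ge\min(\tau,1)\|[\theta]_\tau\|_2\ge\min(\tau,1)^2$, so $\tau^2\le B$.

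Let $T$ index the $\min(p,\lfloor\kappa/\tau^2\rfloor)$ largest loadings. Testing (3) with $\tau1_T$ gives $\tau\sum_T\min(|\theta_j|,\tau)\le B$. Consequently $\|\theta_{T^c}\|_\infty\le2B\tau/\kappa<\tau$.

It follows that $\sqrt\kappa\|\theta_{T^c}\|_2\le2B$. Otherwise $\sqrt\kappa|\theta_{T^c}|/\|\theta_{T^c}\|_2$ would be feasible and would give $B>2B$. Hence $\mathcal E\le2B$, and Lemma 2 yields
$$\|h\|_2^2+\check\theta^TH\check\theta+N(h)\le CB,\qquad |\check\lambda-\lambda_1|\le C(B+\tau). \tag{7}$$
The next lemma is the main step.

**Lemma 3 (Debiasing).** *Condition on a first half for which (7) holds, and let $\rho\le c_1$. Then $\hat\ell_{j,w}-w^T\theta=M+\Delta$, where $\mathbb EM^2\le C\kappa^2/n$ and, with probability at least $1-5p^{-8j}$,*
$$|M|\le C\rho,\qquad|\Delta|\le C(B+\rho\sqrt B).$$

*Proof.* Let $\xi=\check\lambda-\lambda_1$ and $\tilde H=H+\xi I$. Define the average weight and its population residual,
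$$\bar m=\frac1n\sum_im_i,\qquad z=P(w-\tilde H\bar m).$$
We first show that $z$ is a constant multiple of a feasible vector, apart from $j$ coordinates.

Since $B$ is small, $\|h\|_2^2\le1/4$ and $|\xi|\le1/4$. If $m\perp\check\theta$, then $m^T\theta=-m^Th$, and so $m^T\tilde Hm\ge\|m\|_2^2/2$.

Write $g_i=G_i-G_{i-1}$, and let $\mathbb E_{i-1}$ denote expectation given the past. The vector $m_i$ is predictable and has norm at most 2. Therefore $\mathbb E_{i-1}g_i=P(w-\tilde Hm_i)$, and
$$u_i^T\,\mathbb E_{i-1}g_i\ \le\ \|Pu_i\|_2-\frac{\|Pu_i\|_2^2}{\max(\|Pu_i\|_2,\rho)}\ \le\ \rho .$$

For unit $u$, the variable $u^Tg_i$ has conditional $\psi_1$ norm at most $C\kappa$. Also $\eta\kappa\le c_1$. By (10) in the Appendix, the potential $\Phi_i=\sum_{u\in\mathcal N_j}e^{\eta u^TG_i}$ satisfies
$$\mathbb E_{i-1}\Phi_i\le\Phi_{i-1}(1+\eta\rho+C\eta^2\kappa^2).$$
Now $n\eta\rho=n\eta^2\kappa^2=j\log p$, so $\mathbb E\Phi_n\le p^{Cj}$. By Markov's inequality, $\max_uu^TG_n/n\le C\rho$ with probability at least $1-p^{-8j}$.

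The difference $G_n/n-z$ is an average of martingale differences. Apply (11) with a union bound over $\mathcal N_j$. Outside a further event of probability $2p^{-8j}$, we obtain
$$\max_{u\in\mathcal N_j}|u^Tz|\le C\rho . \tag{8}$$

Each $u_i$ lies in the convex hull of $\mathcal N_j$, and $Pz=z$. Thus (8) gives $|m_i^Tz|\le C$, and
$$\bar m^T\tilde H\bar m=\bar m^Tw-\bar m^Tz\le C .$$
Hence $\bar m^TH\bar m\le C$. Since $H^2\preceq\kappa H$, we conclude that $\|z\|_2\le C\sqrt\kappa$.

By (8), the $j$ largest entries of $z$ have Euclidean norm at most $C\rho$. The other entries are therefore at most $C\tau$ in magnitude, and they form $C$ times a feasible vector. By (3),
$$|z^Th|\le C\rho\|h\|_2+CN(h). \tag{9}$$

Now let $M=n^{-1}\sum_im_i^T(X_iX_i^T-\Sigma)\check\theta$. This is an average of martingale differences with conditional $\psi_1$ norm at most $C\kappa$, which gives both claims about $M$.

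Since $\bar m\perp\check\theta$ and $H\theta=0$, we have $\bar m^T\Sigma\check\theta=-\bar m^THh$. Substituting $h=Ph+\frac12\|h\|_2^2\,\check\theta$ gives
$$\Delta=w^Th-\bar m^THh=z^Th+\xi\,\bar m^Th+\tfrac12\|h\|_2^2\,(w^T\check\theta-\bar m^TH\check\theta).$$
By the Cauchy–Schwarz inequality for $H$, we have $|\bar m^TH\check\theta|\le C$. The bound on $\Delta$ now follows from (7) and (9). ∎

Take a union bound over all $j$ and all $w\in\mathcal N_j$. Together with Lemma 2, it shows that $F(\theta)\le CB$ with probability at least $1-C/p$, provided that $C_2$ is large. For $\rho>c_1$ we only use $|w^T\theta|\le1\le C_2\rho$.

On this event $F(y)\le CB$ as well. So $e=y-\theta$ satisfies, for every set $J$ of coordinates,
$$\|e_J\|_2\le4C_2\tau\sqrt{|J|}+CB .$$
Take $J=\{j:|e_j|>8C_2\tau\}$. The first term on the right is at most $\|e_J\|_2/2$, and so $\|e_J\|_2\le CB$.

Off $J$, soft thresholding gives $|\hat\theta_j-\theta_j|\le\min(|\theta_j|,16C_2\tau)$. On $J$, it gives $|\hat\theta_j-\theta_j|\le2|e_j|$. This proves (4).

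If $n\le p$, the exceptional event contributes at most $C/p\le C\tau^2\le CB$ to the expected loss.

To estimate $\theta_1\theta_2$, take $\hat\ell_{1,w}$ for the first two coordinate vectors $w$, clip both values to $[-1,1]$, and multiply them. Lemma 3 with $j=1$ gives the claim, because $\tau\sqrt B\le B$. ∎

### 3.3 Proof of the Bound for Penalized PCA (Theorem 3)

For the upper bound, apply Lemma 2 with $T=\{j:|\theta_j|>\tau/\kappa\}$, which gives $\mathcal E\le2\delta$. If $2\delta$ exceeds the constant in that lemma, any unit vector satisfies the bound. The penalty in (6) is sparse once $C_1\ge1/c_*$.

For the lower bound, note that each value of the criterion (2) involves only one linear combination of variables 1 and 2. We make the hidden variables invisible to each relevant combination.

Use the construction of Section 3.1 with $k=\lceil\delta\kappa/\tau^2\rceil=\lceil R_q(\kappa/\tau)^q\rceil$ and
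$$t_j=\frac{c\tau}{\kappa},\qquad f_j=c\sqrt{\frac\kappa k},\qquad\gamma_j=\kappa,\qquad\pi_j=1,\qquad\epsilon=\frac{\langle f,t\rangle}{2\beta_0}.$$
Then $\epsilon\asymp c^2\sqrt\delta$, $\epsilon f_j\le c\tau$, $|g_j|\le3c\tau$ and $U=k\le2\kappa/\tau^2$. For small $c$, condition (5) holds and $\theta\in\mathbb B_q(R_q)$. Under $\mathbb P_\pm$ we have $\theta_2/\theta_1=\pm\epsilon$, whereas $\Sigma_{12}=\mp\beta_0\epsilon$ has the opposite sign.

**Slices.** Let $x_1,x_2\in\mathbb R^n$ be the first two columns of the data matrix, and let $X'$ contain the others. For $|\phi|\le2\epsilon$, put $Y_\phi=x_1+\phi x_2$. Under $\mathbb P_\pm$ its entries have variance
$$s_\pm(\phi)=\Sigma_{11}\mp2\beta_0\epsilon\phi+\phi^2\Sigma_{22}\in[\kappa/2,2\kappa].$$
Their covariance with each hidden variable is at most $5c\tau$ in magnitude. So Lemma 1 applies to $(Y_\phi,X')$. Under its product law, $Y_\phi=\sqrt{s_\pm(\phi)}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $X'$.

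Replacing $\mathrm{pen}(b)$ by $\min\{\mathrm{pen}(b),\mathrm{pen}(-b)\}$, we may assume that $\hat\theta_1\ge0$. Let $\phi$ range over a grid of mesh $1/n$ in $[-2\epsilon,2\epsilon]$, and define
$$\mathcal B_\phi=\{b:\ \mathrm{pen}(b)<\infty,\ b_1\ge1/2,\ |b_2/b_1-\phi|\le1/n\}.$$
Discard the empty cells. Write $b'=(b_3,\dots,b_p)$ and, for a large constant $C_3$, put
$$V_\phi(Y,X')=\sup_{b\in\mathcal B_\phi}\Big\{\min\big(n^{-1}\|b_1Y+X'b'\|_2^2,\ C_3\kappa\big)-\mathrm{pen}(b)\Big\}.$$
Let $\mu_\phi(s)=\mathbb EV_\phi(\sqrt s\,\zeta,X')$.

The penalty is sparse, so Lemma 4 with $l=\lfloor n/\log p\rfloor$ shows that the truncation is inactive with probability at least $1-p^{-2}$, under each law considered here. Under $\mathbb P_\pm$, on the same event and for all $\phi$, the value $V_\phi(Y_\phi,X')$ is within $C\kappa/n\le C\tau$ of the supremum of (2) over $\mathcal B_\phi$.

**Concentration.** Under the product law, $V_\phi$ is a $C\kappa/\sqrt n$-Lipschitz function of standard Gaussian variables. It is therefore within $C\tau$ of its mean, except with probability $p^{-6}$.

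By Lemma 1 and the Cauchy–Schwarz inequality, the same exceptional event has probability at most $2p^{-3}$ under $\mathbb P_\pm$. There are at most $Cp$ grid points. So with $\mathbb P_\pm$-probability greater than $1/2$, the supremum of (2) over $\mathcal B_\phi$ is within $C\tau$ of $\mu_\phi(s_\pm(\phi))$ for every $\phi$.

**Monotonicity.** With high probability, $\|\zeta\|_2^2\ge n/2$ and $\|X'^T\zeta\|_\infty\le C\sqrt{\kappa n\log p}$. Then, for $b\in\mathcal B_\phi$ and $s\ge\kappa/2$,
$$\frac{d}{ds}\,\frac{\|b_1\sqrt s\,\zeta+X'b'\|_2^2}{n}\ \ge\ \frac18-Cc_*\ \ge\ \frac1{10}.$$
Together with concentration, this gives
$$\mu_\phi(s')-\mu_\phi(s)\ge(s'-s)/10-C\tau\qquad\text{for }\kappa/2\le s\le s'\le2\kappa .$$

**Conclusion.** Suppose that $d_\infty(\hat\theta,\theta)\le\epsilon/10$ with probability at least $1/2$ under both $\mathbb P_+$ and $\mathbb P_-$. Then there are grid points $\phi_+\ge\epsilon/2$ and $\phi_-\le-\epsilon/2$ such that
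$$\mu_{\phi_+}(s_+(\phi_+))\ge\mu_{\phi_-}(s_+(\phi_-))-C\tau,\qquad \mu_{\phi_-}(s_-(\phi_-))\ge\mu_{\phi_+}(s_-(\phi_+))-C\tau .$$
Add these inequalities, and apply monotonicity with $s_-(\phi)-s_+(\phi)=4\beta_0\epsilon\phi$. The result is $\epsilon^2\le C\tau$. This contradicts $\delta\ge C_0\tau$ when $C_0$ is large. Hence the maximal risk is at least $\epsilon/20$. ∎

## 4 Conclusion and Further Extensions

In terms of minimax rates, sparse PCA with an unknown background behaves like the Gaussian sequence model with an added adversarial perturbation of Euclidean size $B(\theta)$. The perturbation is negligible in the setting of [20]. It can dominate under weaker sparsity or under entrywise loss, and penalization alone does not handle it optimally.

Three questions remain open.

- Our bounds match only when $\lambda_1/\lambda_2$ is bounded, as do those of [20].
- When the dimension condition in Assumption 1 fails, Theorem 1 still applies to the first $p^{1/2-\alpha}$ entries of the envelope, but we do not know the exact rate.
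- Our estimator is not computable in polynomial time. Given a pilot satisfying (7), Step 2 with $j=1$ costs $O(np)$ operations per loading and already attains the entrywise rate. We do not know whether the Euclidean rate for $q>1$ can be attained efficiently.

## A Appendix

### A.1 Additional Technical Tools

We use standard facts about sub-exponential variables [19, Chapter 2]. Under Assumption 2,
$$\|(u^TX_i)(X_i^Tm)\|_{\psi_1}\le K^2\lambda_1\|u\|_2\|m\|_2 .$$

Let $\xi_1,\dots,\xi_n$ be adapted, with conditional $\psi_1$ norms at most $L$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
$$\mathbb E_{i-1}e^{\eta\xi_i}\le1+\eta\,\mathbb E_{i-1}\xi_i+C\eta^2L^2\qquad\text{for }|\eta|\le c/L. \tag{10}$$
Iterating this bound for the centered variables gives Bernstein's inequality: with probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)\Big|\le CL\big(\sqrt{x/n}+x/n\big). \tag{11}$$

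**Lemma 4.** *Let Assumption 2 hold with $\Sigma\preceq2\kappa I$, and let $l$ be an integer with $1\le l\le n/\log p$. With probability at least $1-p^{-2}$, for all $e\in\mathbb R^p$,*
$$|e^T(S-\Sigma)e|\le C\tau\sqrt l\,\big(\|e\|_2+\|e\|_1/\sqrt l\big)^2 .$$

*Proof.* By (11) and a union bound over nets, every principal submatrix of $S-\Sigma$ of order at most $2l$ has spectral norm at most $C\tau\sqrt l$. Split $e$ into blocks of $l$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|e\|_2+\|e\|_1/\sqrt l$. Expand the quadratic form over pairs of blocks. ∎

### A.2 Proofs for Theorem 1

**Proof of Lemma 1.** Whiten $Y$ and the variables $3,\dots,p$ separately. Their cross-covariance becomes a matrix $M$, whose nonzero columns are vectors $\pm m_j$ at the selected positions. They satisfy
$$\|m_j\|_2^2\le\frac{16c_0\tau^2\pi_j}{\alpha^2\kappa^2},\qquad\sum_j\|m_j\|_2^2\le\frac{32c_0}{\alpha^2}\le\frac12 .$$

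For symmetric $E,E'$ of norm less than 1, consider the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ with respect to $\mathcal N(0,I)$. A Gaussian integral shows that their inner product is $\det(I-EE')^{-1/2}$. So, with $M'$ an independent copy of $M$,
$$1+\chi^2(\bar{\mathbb P}\|\mathbb Q)=\mathbb E\det(I-Z)^{-n},\qquad Z=MM'^T=\sum_j\omega_jm_jm_j^T .$$
The $\omega_j$ are independent. Each takes the values $\pm1$ with probability $1/(2L_j)$ apiece, and is zero otherwise.

The matrix $Z$ has order at most 2 and norm at most $1/2$. Hence $\det(I-Z)^{-n}\le e^D$, where $D=8n\max_{a,b}|Z_{ab}|$.

Put $x_j=320n\|m_j\|_2^2$. For small $c_0$ we have $x_j\le\alpha\pi_j\log p$. Using $\cosh x-1\le x^2e^x$ and $L_j\ge\pi_jp/(4U)$, we get for large $p$
$$\mathbb E\,e^{\pm320nZ_{ab}}\le\exp\Big(\sum_j\frac{x_j^2e^{x_j}}{L_j}\Big)\le\exp\big(4U^2p^{\alpha-1}\log^2p\big)\le2 .$$
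Thus $\mathbb Ee^{40D}\le16$. Jensen's inequality gives $\mathbb Ee^D\le16^{1/40}<1.1$. ∎

### A.3 Proofs for Theorem 2

**Proof of Lemma 2.** Let $\theta^*=\theta_T/\|\theta_T\|_2$ and $J=\{j:|\theta^*_j|>\tau\}$. For small $\mathcal E$,
$$\|\theta^*-\theta\|_2\le2\|\theta_{T^c}\|_2,\qquad\theta^{*T}H\theta^*\le4\mathcal E,\qquad|J|\tau^2+\tau\|\theta^*_{J^c}\|_1\le2\mathcal E .$$
In particular $\tau\le\tau\|\theta^*\|_1\le\sqrt{2\mathcal E}+2\mathcal E$. So $\tau$ is small and $\theta^*$ satisfies the constraints in (6).

Let $W=S-\Sigma$. Apply (11), and apply Lemma 4 with $l$ a small constant multiple of $\tau^{-2}$. With probability at least $1-C/p$,
$$\|W\theta^*\|_\infty+|\theta^{*T}W\theta^*|\le C\tau,\qquad|e^TWe|\le\tfrac18\|e\|_2^2+C\tau^2\|e\|_1^2\quad\text{for all }e .$$
Take $e=\check\theta-\theta^*$, so that $\tau\|e\|_1\le2/C_1$. For large $C_1$,
$$|2e^TW\theta^*+e^TWe|\le\tfrac18\|e\|_2^2+\tfrac12C_1\tau\|e\|_1 . \tag{12}$$

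Write $D=\check\theta^TH\check\theta$. Comparing the criterion at $\check\theta$ and at $\theta^*$ gives
$$D\le4\mathcal E+2e^TW\theta^*+e^TWe+C_1\tau(\|\theta^*\|_1-\|\check\theta\|_1).$$
By the triangle inequality,
$$\|\theta^*\|_1-\|\check\theta\|_1\le2\|e_J\|_1+2\|\theta^*_{J^c}\|_1-\|e\|_1 .$$
Combining these bounds with (12),
$$D+\tfrac12C_1\tau\|e\|_1\le C\mathcal E+\tfrac18\|e\|_2^2+C\sqrt{\mathcal E}\,\|e\|_2 .$$

We also have $D\ge1-(\check\theta^T\theta)^2\ge\|h\|_2^2/2$, and so $\|e\|_2^2\le4D+8\mathcal E$. It follows that
$$D+\|h\|_2^2+\|e\|_2^2+\tau\|e\|_1\le C\mathcal E .$$

The decomposition $h=e+(\theta^*-\theta)$ gives the bound on $N(h)$. Finally,
$$\check\lambda-\lambda_1=-D+\theta^{*T}W\theta^*+2e^TW\theta^*+e^TWe,$$
which is at most $C(\mathcal E+\tau)$ in magnitude by (12). ∎

### A.4 Proof of Corollary 1

**Upper bounds.** On $\mathbb B_q(R_q)$ we have $\|[\theta]_\tau\|_2^2\le R_q\tau^{2-q}$ and $\|[\theta]_\tau\|_\infty\le\tau$. If $q\le1$, then $B(\theta)\le\tau\|[\theta]_\tau\|_1\le\delta$.

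If $q>1$, let $q'$ be the conjugate exponent. Every feasible $f$ satisfies $\|f\|_{q'}\le\tau^{2/q-1}\kappa^{1-1/q}$, so Hölder's inequality gives $B(\theta)\le\delta^{1/q}$. Now apply Theorem 2.

**Lower bounds.** We have $\Theta(a)\subset\mathbb B_q(R_q)$ whenever $\sum_ja_j^q\le R_q$. If $\tau\ge1$, the envelope $(1,1,1,0,\dots,0)$ gives a constant lower bound.

If $\tau<1$, follow the three initial ones by $k=\lfloor\min\{(R_q-3)\tau^{-q},\tau^{-2}\}\rfloor$ entries equal to $\tau$, and then by zeros. Both $\|[a]_\tau\|_2^2$ and $B(a)$ are at least
$$k\tau^2\ge\tfrac18\min(1,R_q\tau^{2-q}),$$
and $\|[a]_\tau\|_\infty=\tau$.

For $q>1$, also consider $k=\lfloor\kappa/\tau^2\rfloor$ entries equal to $\min\{\tau,((R_q-3)/k)^{1/q}\}$. Testing (3) with the value $\tau$ on these entries gives $B(a)\ge c\min(1,\delta^{1/q})$. Theorem 1 completes the proof. ∎
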